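# FUNCTIONAL ADDITIVE QUANTILE REGRESSION WITH ALL SAMPLE PRINCIPAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the SCAD penalized spline estimator of a conditional quantile that is additive in a fixed number of functional principal component scores. Its oracle property is known for $o(n^{1/4})$ candidate scores. For fully observed curves, under standard moment, eigenvalue, design and signal conditions, we show that the oracle estimator remains a local minimizer when all $n-1$ sample scores are candidates. Only the largest relevant index $\kappa$ is restricted, by $K^3\kappa^2=o(n)$, where $K$ is the number of knots. For Gaussian curves with the normal score transformation, $K\kappa^2=o(n)$ suffices and the oracle estimator can be found by convex programming. The tuning parameter then need only exceed $K^{-1}\{(K+\kappa^2)\log n/n\}^{1/2}$ in order, and this order is necessary in a one-component location model. In that model, with a twice continuously differentiable component, estimating the scores adds $\kappa^2/n$ to the squared error of the fitted values, but only $\kappa^4/n^2$ to that of the component function. Both orders are exact.

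*Key words and phrases:* Additive quantile regression, functional data, generated covariates, oracle property, principal component analysis, splines.

## 1. Introduction

Functional quantile regression describes how the distribution of a scalar response $y$ changes with a random curve $X$. Write $X=EX+\sum_k\lambda_k^{1/2}\eta_k\phi_k$, where $(\lambda_k,\phi_k)$ are the eigenpairs of the covariance operator and $\eta_k$ are the standardized scores. Kato (2012) analyzed conditional quantiles that are linear in the scores. Zhang, Lian, Li and Zhu (2021), hereafter ZLLZ, considered the additive model

$$Q_y(\tau|X)=g(\zeta)=\alpha+\sum_{k\in\mathcal S}f_k(\zeta_k),\qquad \zeta_k=\Phi(\eta_k),\quad Ef_k(\zeta_k)=0. \tag{1.1}$$

Here $\Phi$ maps $\mathbb R$ into $[0,1]$, and $\mathcal S$ is an unknown set of fixed size $q\ge1$. We write $\kappa=\max\mathcal S$, which may grow with $n$.

ZLLZ fit splines with $K$ knots to the first $s$ estimated scores and apply a smoothly clipped absolute deviation (SCAD) penalty. Their main theorem says that the oracle estimator, which uses only the estimated scores indexed by $\mathcal S$, is a local minimizer with probability tending to one. For $\lambda_k\asymp k^{-\beta}$, $\beta>1$, and tuning parameter $\lambda$, it requires

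$$s\le Cn^{1/(2+2\beta)},\qquad K^3s^2\ll n,\qquad \lambda\gg\max\{n^{-1/2},\,s(Kn)^{-1/2}\}. \tag{1.2}$$

Their squared error bounds contain a term $s^2/n$. The user must therefore choose a truncation point that exceeds the unknown $\kappa$ and is still $o(n^{1/4})$.

We strengthen this theory, for the same criterion, in three ways.

First, truncation is unnecessary. The oracle property holds for every $s$ between $\kappa$ and $n-1$, with $\kappa$ replacing $s$ in the rates. The irrelevant scores need not be estimated consistently. Under fourth moments we require $K^3\kappa^2=o(n)$, whatever the value of $\beta$.

Second, for Gaussian curves with $\Phi$ the normal distribution function, we require only $K\kappa^2=o(n)$. We lower the bound on $\lambda$ in (1.2) by a factor of order at least $(K/\log n)^{1/2}$, and prove that the new order cannot be lowered. We also show that an explicit algorithm returns the oracle estimator.

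Third, score estimation can affect the component functions at second order only. Consider one component of smoothness two, a Gaussian curve, and an error independent of the curve. The bound of ZLLZ gives the known-score rate $n^{-4/5}$ when $s=O(n^{1/10})$. We obtain it for every $s$ when $\kappa=O(n^{3/10})$, and this exponent is sharp for the estimator.

Additive mean regression on scores goes back to Müller and Yao (2008). Component selection was studied by Zhu, Yao and Zhang (2014) and by Wong, Li and Zhu (2019), from whom the first restriction in (1.2) is inherited. Han, Müller and Park (2018) and Jeon and Van Bever (2022) treat estimated scores as covariates with a vanishing error in smooth backfitting. For eigenfunctions of diverging index and their use in linear regression, see Yan and Yao (2026). Oracle properties for quantile regression with many observed covariates are due to Wang, Wu and Li (2012), Fan, Xue and Zou (2014) and Sherwood and Wang (2016). We know of no earlier oracle result for (1.1) that admits all sample scores.

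Several of our tools are borrowed. The weighted perturbation argument in Lemma 1 follows Wahl (2019); see also Jirak and Wahl (2023). The rotation invariance of Gaussian samples is classical (James (1954)). Mammen, Rothe and Schienle (2012) showed that a generated covariate acts on a smoother through a local average of its error. The bias in Theorem 2 is a counterpart of the small-variance approximation of Chesher (2017).

Section 2 describes the estimator and the algorithm, Section 3 states the results, and Section 4 concludes. The proofs follow in the Supplementary Material.

## 2. Proposed Methodology

Let $(y_i,X_i)$, $i\le n$, be independent copies of $(y,X)$. The curves are fully observed, except in Remark 3. Let $(\hat\lambda_k,\hat\phi_k)$ be the eigenpairs of $n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$, with the usual sign convention $\langle\hat\phi_k,\phi_k\rangle\ge0$. Put

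$$\hat\eta_{ik}=\hat\lambda_k^{-1/2}\langle X_i-\bar X,\hat\phi_k\rangle,\qquad \hat\zeta_{ik}=\Phi(\hat\eta_{ik}),$$

with $\hat\eta_{ik}=0$ if $\hat\lambda_k=0$. In sample calculations, $\eta_k,\hat\eta_k,\zeta_k,\hat\zeta_k$ denote vectors in $\mathbb R^n$, and functions and products act coordinatewise. We write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$, and $\|u\|_{n,4}=\|u^2\|_n^{1/2}$. The norm of $L_2[0,1]$ is $\|\cdot\|_2$.

Let $b_1,\dots,b_J$ be the normalized B-splines of a fixed degree with $K$ quasi-uniform interior knots. Let $B_j$ be the matrix with columns $b_2(\hat\zeta_j),\dots,b_J(\hat\zeta_j)$, each centered at its sample mean. The criterion of ZLLZ is

$$S_n(\theta)=L_n(\theta)+\sum_{j=1}^sp_\lambda(\|\theta_j\|_1),\qquad L_n(\theta)=\frac1n\sum_{i=1}^n\rho_\tau\Big(y_i-\theta_0-\sum_{j=1}^s(B_j\theta_j)_i\Big). \tag{2.1}$$

Here $\rho_\tau(u)=u\{\tau-I(u<0)\}$; the scaling of the loss and of the intercept is immaterial below. The SCAD penalty $p_\lambda(t)$ equals $\lambda t$ on $[0,\lambda]$ and is constant on $[a\lambda,\infty)$, for a fixed $a>2$. We allow any $s$ with $\kappa\le s\le n-1$.

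For computation, we start from a group lasso of the type studied by Kato (2011),

$$\tilde\theta\in\operatorname*{argmin}_\theta\Big\{L_n(\theta)+\mu\sum_{j=1}^s\|B_j\theta_j\|_n\Big\}. \tag{2.2}$$

We obtain $\theta^{(0)}$ by setting to zero each block with $\|B_j\tilde\theta_j\|_n\le\mu'$. We then iterate the local linear approximation of Zou and Li (2008),

$$\theta^{(t)}\in\operatorname*{argmin}_\theta\Big\{L_n(\theta)+\sum_{j=1}^sp_\lambda'(\|\theta_j^{(t-1)}\|_1)\|\theta_j\|_1\Big\},\qquad p'_\lambda(0)=\lambda. \tag{2.3}$$

Problem (2.2) is a second-order cone program, and (2.3) is a linear program.

## 3. Asymptotic Properties

The law of $(y,X)$ may depend on $n$, but $\tau$, $q$ and the constants in the conditions do not. We write $U_n\asymp_pa_n$ if both $U_n/a_n$ and $a_n/U_n$ are $O_p(1)$. The variable $Z$ is standard normal.

### 3.1. Oracle estimator

An oracle estimator $\theta^*$ is any minimizer of $L_n$ subject to $\theta_j=0$ for the blocks $j\notin\mathcal S$. Denote its intercept by $\alpha^*$, its centered spline components by $f_k^*$, and their sum by $g^*$. All statements hold uniformly over the choice of minimizer. Put

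$$R_n^2=(\alpha^*-\alpha)^2+\sum_{k\in\mathcal S}\|f_k^*-f_k\|_2^2,\qquad \gamma_n^2=\frac{K+\kappa^2}{n}.$$

**(C1) Condition on the functional predictor:** $\sup_kE\eta_k^4\le C$. For some $\beta>1$, $C^{-1}k^{-\beta}\le\lambda_k\le Ck^{-\beta}$ and $\lambda_k-\lambda_{k+1}\ge C^{-1}k^{-1-\beta}$. The map $\Phi$ has a bounded derivative.

**Lemma 1.** *Assume (C1), and let $k=k_n$ satisfy $k\log(k+1)=o(\sqrt n)$. Then $\Delta_k=\eta_k-\hat\eta_k$ satisfies*

$$\|\Delta_k\|_n=O_p(k/\sqrt n),\qquad \|\Delta_k\|_{n,4}=O_p\{k\log(k+1)/\sqrt n\}.$$

**(C2) Condition on the random error:** Given $X$, the error $\epsilon=y-g(\zeta)$ has a density $p(\cdot|X)$. On a fixed interval $[-t_0,t_0]$, it lies between two positive constants and has a uniformly bounded derivative.

**(C3) Condition on the component functions:** The $f_k$ lie in a fixed Hölder ball of order $r>1$ on $[0,1]$. The spline degree is at least $r-1$, and $K\asymp n^{1/(2r+1)}$.

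**(C4) Condition on the design:** One of the following holds.

- (a) $K^3\kappa^2=o(n)$. Each $\zeta_k$, $k\in\mathcal S$, has a density on $[0,1]$ lying between two positive constants. For some $c>0$ and all splines $u_k$, $\operatorname{var}\sum_{k\in\mathcal S}u_k(\zeta_k)\ge c\sum_{k\in\mathcal S}\operatorname{var}u_k(\zeta_k)$.
- (b) $K\kappa^2=o(n)$, $X$ is Gaussian, and $\Phi$ is the standard normal distribution function.

Conditions (C1)–(C3) are those of the main theorem of ZLLZ, with $r>3/2$ relaxed to $r>1$. The distributional part of (C4)(a) is the usual nondegeneracy condition behind the eigenvalue bounds for spline designs. It concerns the relevant scores only.

For $l\ne k$, let $w_{kl}=\lambda_l/|\lambda_l-\lambda_k|$. With $\eta_{\mathcal S}=(\eta_k)_{k\in\mathcal S}$, define

$$\nu_l^2=E\{E(\eta_l|\eta_{\mathcal S})^2\}+E[E\{p(0|X)\eta_l|\eta_{\mathcal S}\}^2],\qquad \Gamma_n=\max_{k\in\mathcal S}\sum_{l\ne k}w_{kl}\nu_l .$$

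**Theorem 1.** *Under (C1)–(C4),*

$$R_n^2+\|g^*(\hat\zeta)-g(\zeta)\|_n^2=O_p(\gamma_n^2). \tag{3.1}$$

*If (C4)(a) holds and $\Phi'$ is Lipschitz, then also*

$$R_n^2=O_p\Big(\frac Kn+\frac{\Gamma_n^2}n+\frac{K^2\kappa^4\log^4(\kappa+1)}{n^2}\Big). \tag{3.2}$$

**Remark 1.** The last term of (3.2) is $o(\kappa^2/n)$. Suppose the scores are independent and $p(0|X)$ depends only on $\eta_{\mathcal S}$. Then $\nu_l=0$ for $l\notin\mathcal S$. Hence $\Gamma_n=0$ if $q=1$, and $\Gamma_n=O(1)$ if the ratios of distinct relevant indices stay away from one.

For Gaussian curves we can identify the second-order term. Our sharpness statements refer to the following model.

**(M) One-component location model:** $\mathcal S=\{\kappa\}$, and $\epsilon$ is independent of $X$, with density $p$. Neither $p$ nor the nonconstant function $f=f_\kappa$ depends on $n$. Also $\lambda_\kappa-\lambda_{\kappa+1}\le C\kappa^{-1-\beta}$. We write $h=f\circ\Phi$.

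**Theorem 2.** *Assume (C1)–(C3) and (C4)(b).*

*(i) Suppose $p(0|X)$ is a uniformly Lipschitz function of $(\eta_l)_{l\in H}$, where $\mathcal S\subseteq H\subseteq\{1,\dots,\kappa\}$ and $|H|$ is bounded. Let $\chi_n=\max\{w_{kl}:k\in\mathcal S,\ l\in H,\ l\ne k\}$, with $\chi_n=0$ if $|H|=1$. Then*

$$R_n^2=O_p\Big\{\frac Kn+\frac{\chi_n^2}{n}+\Big(\frac{\kappa^2}n\Big)^{\min(r,2)}\Big\}. \tag{3.3}$$

*(ii) Suppose (M) holds, $r\ge2$ and $f''$ is continuous. Let $\mathcal B(x)=h''(x)-xh'(x)-\{p'(0)/p(0)\}h'(x)^2$. Then $D_n=\|\Delta_\kappa\|_n\asymp_p\kappa/\sqrt n$, and*

$$\big\|\alpha^*+f^*_\kappa-\alpha-f-\tfrac12D_n^2\,\mathcal B\circ\Phi^{-1}\big\|_2=O_p(\sqrt{K/n})+o_p(\kappa^2/n). \tag{3.4}$$

*If $\kappa^4\gg nK$, then $\|f_\kappa^*-f\|_2^2\asymp_p\kappa^4/n^2$. If $\kappa^2\gg K$, then $\|g^*(\hat\zeta)-g(\zeta)\|_n^2\asymp_p\kappa^2/n$.*

If $r>3/2$ and $\kappa=O(n^{1/4})$, the last term of (3.3) is $O(K/n)$. So when the assumptions of (i) hold with $\chi_n^2=O(K)$, the components have the known-score rate throughout the range covered by ZLLZ.

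### 3.2. SCAD penalized estimator

**(C5) Condition on the signal strength:** $f_{\min}=\min_{k\in\mathcal S}\|f_k\|_2\gg\gamma_n$.

This is the signal condition of ZLLZ written for functions, with $\kappa$ in place of $s$ and without their extra power of $n$. Let $\omega_n\le1$ be the largest $\|\cdot\|_n$ norm of a column of $B_1,\dots,B_s$, and put

$$\Lambda_n=\frac1K\Big\{\frac{(K+\kappa^2)\log n}{n}\Big\}^{1/2}.$$

The following is our main result.

**Theorem 3.** *Assume (C1)–(C5), $\kappa\le s\le n-1$ and $0<\lambda\ll K^{1/2}f_{\min}$. Each statement holds with probability tending to one.*

*(i) If $\omega_n\gamma_n=o_p(\lambda)$, every oracle estimator is a local minimizer of $S_n$.*

*(ii) Under (C4)(b), the same is true if $\lambda\gg\Lambda_n$.*

*(iii) Assume (C4)(b), (M), $Eh'(Z)\ne0$ and $s>\kappa$. If $\lambda\ll\Lambda_n$, no oracle estimator is a local minimizer of $S_n$.*

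**Remark 2.** When the columns have their usual size, $\omega_n=O_p(K^{-1/2})$, part (i) requires $\lambda\gg\max\{n^{-1/2},\kappa(Kn)^{-1/2}\}$. This is the bound in (1.2) with $\kappa$ in place of $s$. That size can be enforced for any distribution by rescaling every nonzero column to norm $K^{-1/2}$, which changes neither the oracle fit nor the proof of (i).

**Remark 3.** Under (C4)(a), the proofs of (3.1) and Theorem 3(i) use just two properties of the estimated scores. They are functions of predictor data, given which the errors are independent with the laws in (C2), and $\|\hat\zeta_k-\zeta_k\|_n=O_p(\kappa/\sqrt n)$ for $k\in\mathcal S$. These two results therefore cover presmoothed noisy curves whenever this bound holds. ZLLZ assume its analogue for all $k\le s$ through their Lemma 1.

### 3.3. Consistency of the algorithm in model selection

A nonconvex criterion may have many local minimizers. For Gaussian curves, the algorithm of Section 2 finds the one in Theorem 3.

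**Theorem 4.** *Assume (C1)–(C3), (C4)(b), (C5) and $\kappa\le s\le n-1$. Let*

$$\gamma_n\ll\mu\ll K^{-1/2},\qquad \mu\ll\mu'\ll f_{\min},\qquad \Lambda_n\ll\lambda\ll K^{1/2}f_{\min}.$$

*With probability tending to one, every iterate $\theta^{(t)}$, $t\ge1$, is an oracle estimator whose nonzero blocks are exactly those in $\mathcal S$.*

Such tuning sequences exist under the stated conditions, because $\gamma_n\ll\min(K^{-1/2},f_{\min})$.

## 4. Conclusion

The statistical restrictions on penalized functional additive quantile regression come from the position of the last relevant score. The number of candidates can be as large as the data allow. For Gaussian curves we found the exact order of the tuning threshold and, in a location model, the exact effect of score estimation.

Our lower bounds concern this estimator and are not minimax statements. We have kept $q$ fixed, and we make no claim about global minimizers or data-driven tuning. Whether Theorem 4 extends to non-Gaussian curves is open.

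## Supplementary Material

### S1. Notation and spline facts

Write $\varrho=(K/n)^{1/2}$, $\delta=\kappa/\sqrt n$, $\gamma=\gamma_n\asymp\varrho+\delta$, $r'=\min(r,2)$ and $h_k=f_k\circ\Phi$. Conditions (C3) and (C4) give

$$K^{-r}\asymp\varrho,\quad \log K\asymp\log n,\quad K^3\log^2n=o(n),\quad K\gamma^2\to0,\quad \kappa\log(\kappa+1)=o(\sqrt n).$$

We use standard spline facts (Schumaker (2007)). We have $0\le b_m\le1$ and $\|b_m\|_2^2\asymp1/K$. Each $b_m$ is supported on a bounded number of knot intervals, and $b_J$ on the last one. For every spline $u$ and knot interval $I$,

$$\sup_I|u|^2\le CK\int_Iu^2,\qquad \sup_I|u'|^2\le CK^3\int_Iu^2. \tag{S1}$$

There are splines $f_k^0$ with $\|f_k^0-f_k\|_\infty\le CK^{-r}$. A fixed continuous function can be approximated by splines with uniform error $o(1)$.

Let $V_j$ be the column space of $B_j$, and $V=\operatorname{span}(\mathbf 1)+\sum_{k\in\mathcal S}V_k$. These spaces have dimension $O(K)$. Their orthogonal projections are $\Pi_j$ and $\Pi$. Put

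$$g^0=\alpha\mathbf 1+\sum_{k\in\mathcal S}f_k^0(\hat\zeta_k)\in V,\qquad e=g(\zeta)-g^0,\qquad v^*=g^*(\hat\zeta)-g^0\in V.$$

The $\sigma$-field of the predictor data is $\mathcal X$. We discard events of vanishing probability without further comment.

### S2. Proof of Lemma 1

Let $d_l=|\lambda_l-\lambda_k|$ for $l\ne k$, $d_k=\min_{l\ne k}d_l$, and $w_l=\lambda_l/d_l$. Summing the gap bounds in (C1) shows that $w_l\le C$ for $l<k/2$, $w_l\le Ck/(1+|l-k|)$ for $k/2\le l\le2k$, and $w_l\le C(k/l)^\beta$ for $l>2k$. Hence

$$W=\sum_lw_l\le Ck\log(k+1),\qquad \sum_lw_l^2\le Ck^2.$$

Let $\tilde\eta_l=\eta_l-\bar\eta_l\mathbf 1$ be the centered score vector, and $T_{jl}=\langle\tilde\eta_j,\tilde\eta_l\rangle_n-I(j=l)$. The moment condition gives $ET_{jl}^2\le C/n$. Put $M_l^2=\sum_jw_jT_{lj}^2$ and $\Omega^2=\sum_lw_lM_l^2$. Since $EM_l^2\le CW/n$ and $W^2=o(n)$, we may assume $\Omega\le1/4$ and $M_k\le W^{-1/2}$.

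At $\sum_lx_l\phi_l$, the sample and population covariance forms differ by at most $\Omega\sum_ld_lx_l^2$. The min-max principle, applied on the spans of $\{\phi_l:l\le k\}$ and $\{\phi_l:l\ge k\}$, gives $|\hat\lambda_k-\lambda_k|\le d_k/4$.

Let $c_l=(\lambda_l/\hat\lambda_k)^{1/2}\langle\hat\phi_k,\phi_l\rangle$. Then $\hat\eta_k=\sum_lc_l\tilde\eta_l$ and $0\le c_k\le(4/3)^{1/2}$. For $l\ne k$, the eigenvalue equation gives

$$(\hat\lambda_k-\lambda_l)c_l=\lambda_l(Tc)_l,\qquad \langle\hat\eta_k,\eta_l\rangle_n=c_l+(Tc)_l=\frac{\hat\lambda_k(Tc)_l}{\hat\lambda_k-\lambda_l}. \tag{S2}$$

The quantity $N^2=\sum_{l\ne k}c_l^2/w_l$ is finite, and

$$|c_l|\le\tfrac43w_l|(Tc)_l|,\qquad |(Tc)_l-c_kT_{lk}|\le NM_l\qquad(l\neq k). \tag{S3}$$

Thus $N\le\frac43(c_kM_k+\Omega N)$, so $N\le2c_kM_k$. With $Y_l=2|T_{lk}|+4W^{-1/2}M_l$, we obtain for $l\ne k$

$$|c_l|\le w_lY_l,\qquad |\langle\hat\eta_k,\eta_l\rangle_n|\le(1+w_l)Y_l,\qquad EY_l^2\le C/n. \tag{S4}$$

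Let $x=\sum_{l\ne k}c_l\tilde\eta_l$. Then

$$\|x\|_n^2\le\sum_{l\neq k}w_l^2Y_l^2+\Omega N^2=O_p(k^2/n),\qquad \|x\|_{n,4}\le\sum_{l\neq k}w_lY_l\|\tilde\eta_l\|_{n,4}=O_p(W/\sqrt n).$$

Also $|\langle x,\tilde\eta_k\rangle_n|\le NM_k=O_p(W/n)$. Expanding $1=\|c_k\tilde\eta_k+x\|_n^2$ gives

$$\Delta_k=\bar\eta_k\mathbf 1+(1-c_k)\tilde\eta_k-\sum_{l\ne k}c_l\tilde\eta_l,\qquad 1-c_k=O_p(n^{-1/2}+k^2/n). \tag{S5}$$

Both claims follow. ∎

We record a consequence for Gaussian curves under (M). Apply (S2) and (S3) with $k=\kappa+1$ and $l=\kappa$. Then $|\hat\lambda_k/(\hat\lambda_k-\lambda_l)|\asymp\kappa$, and $\sqrt n(Tc)_l=\sqrt nT_{lk}+o_p(1)$ converges in law to $Z$. The sample scores are orthonormal, so $|\langle\hat\eta_{\kappa+1},\eta_\kappa\rangle_n|\le\|\Delta_\kappa\|_n$. Therefore

$$|\langle\hat\eta_{\kappa+1},\eta_\kappa\rangle_n|\asymp_p\delta,\qquad \|\Delta_\kappa\|_n\asymp_p\delta. \tag{S6}$$

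### S3. Gaussian scores and the spline design

Assume (C4)(b) until Lemma S1. The sample covariance has rank $n-1$ almost surely. Let $O$ be an orthogonal $n\times n$ matrix with $O\mathbf 1=\mathbf 1$. Replacing $X_i$ by $\sum_{i'}O_{ii'}X_{i'}$ preserves the law of the sample, as well as its mean and covariance. It replaces every $\eta_l$ by $O\eta_l$ and every $\hat\eta_j$ by $O\hat\eta_j$. This invariance has three consequences.

**(G1)** For distinct $j,l\le n-1$, $(\hat\eta_j,\hat\eta_l)$ is a uniformly distributed $\|\cdot\|_n$-orthonormal pair in $\mathbf 1^\perp$. It can thus be represented by applying Gram–Schmidt to $(\mathbf 1,G,G')$, where $G,G'$ are independent standard normal vectors. With probability $1-O(n^{-3})$, their first and second sample moments are within $C(\log n/n)^{1/2}$ of their expectations, and their entries are at most $C\sqrt{\log n}$ in size. On this event $\hat\eta_j-G$ and $\hat\eta_l-G'$ are at most $C(\log n/n)^{1/2}$ in $\|\cdot\|_n$, and at most $C\log n/\sqrt n=o(1/K)$ in $\|\cdot\|_\infty$.

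**(G2)** Given its length, $\Delta_k-\bar\eta_k\mathbf 1$ has a uniform direction in $\mathbf 1^\perp$. So for any sequence $k\le\kappa$, Lemma 1 gives $\|\Delta_k\|_{n,4}=O_p(\delta)$ and $\|\Delta_k\|_\infty=O_p(\delta\sqrt{\log n})$. In particular, $\|e\|_\infty=O_p(\gamma\sqrt{\log n})=o_p(1)$.

**(G3)** Let $H$ be an index set of bounded size containing $k$, and $A_{lk}=\langle\hat\eta_l,\eta_k\rangle_n$. Projecting $\eta_k$ onto $\mathbf 1$ and $\hat\eta_H=(\hat\eta_l)_{l\in H}$ gives

$$\Delta_k=\bar\eta_k\mathbf 1+(A_{kk}-1)\hat\eta_k+\sum_{l\in H\setminus\{k\}}A_{lk}\hat\eta_l+z_k, \tag{S7}$$

where $A_{kk}-1=-\frac12\|\Delta_k\|_n^2+O_p(n^{-1/2})$ and $\|z_k\|_n\le\|\Delta_k\|_n$. The matrices $O$ act transitively on the possible values of $(\hat\eta_H,z_k)$ with a given $\|z_k\|_n$. Hence, given $\hat\eta_H$ and $\|z_k\|_n$, the vector $z_k$ is uniform on a sphere in the orthogonal complement of $(\mathbf 1,\hat\eta_H)$. For any $n\times n$ matrix $M$ determined by $\hat\eta_H$, with Frobenius norm $\|M\|_F$,

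$$E\big(\|Mz_k\|_n^2\,\big|\,\hat\eta_H,\|z_k\|_n\big)\le\frac{\|M\|_F^2\,\|z_k\|_n^2}{n-|H|-1}. \tag{S8}$$

**Lemma S1.** *Under (C1), (C3) and (C4), the following hold with probability tending to one.*

*(i) For all splines $u$ and $k\in\mathcal S$, $\|u(\hat\zeta_k)\|_n\asymp\|u\|_2$. For all constants $u_0$ and splines $u_k$ with $\langle u_k(\hat\zeta_k),\mathbf 1\rangle_n=0$,*

$$\Big\|u_0\mathbf 1+\sum_{k\in\mathcal S}u_k(\hat\zeta_k)\Big\|_n^2\asymp u_0^2+\sum_{k\in\mathcal S}\|u_k\|_2^2 .$$

*Consequently $\|v\|_\infty\le C\sqrt K\|v\|_n$ on $V$.*

*(ii) Under (C4)(b), $\|u(\hat\zeta_j)\|_n\asymp\|u\|_2$ uniformly in $j\le n-1$, and $\max_{j\ne l}\|\Pi_j\Pi_l\|_{\rm op}=o(1)$. Moreover,*

$$\langle b_m(\hat\zeta_j),|v|\rangle_n\le CK^{-1}\|v\|_n\qquad\text{for all } j\notin\mathcal S,\ m\le J,\ v\in V. \tag{S9}$$

*Proof.* Assume (C4)(a). For additive splines $U=u_0+\sum_{\mathcal S}u_k$ with $Eu_k(\zeta_k)=0$, we have $EU(\zeta)^2\asymp u_0^2+\sum\|u_k\|_2^2$. By (S1), the squares of a population-orthonormal basis of this space sum to at most $CK$ at every point. Its sample Gram matrix at the true scores therefore differs from the identity by $O_p(K/\sqrt n)=o_p(1)$ in Frobenius norm. By (S1) and Lemma 1,

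$$\|U(\hat\zeta)-U(\zeta)\|_n^2\le O_p(K^3\delta^2)\,EU(\zeta)^2 .$$

So $\|U(\hat\zeta)\|_n^2=\{1+o_p(1)\}EU(\zeta)^2$ uniformly. By polarization, sample and population centering of $u_k$ differ by $o_p(1)\|u_k\|_2$. This proves (i).

Assume (C4)(b), and fix a pair $j\neq l$. The rows of $(\Phi(G),\Phi(G'))$ in (G1) are independent and uniform on $[0,1]^2$. The matrix Chernoff inequality (Tropp (2012), Theorem 1.1) applies to isotropic vectors of dimension and squared length $O(K)$. It shows that their sample Gram matrix is within $t<1$ of the identity in operator norm, except with probability $CK\exp(-cnt^2/K)$. Use it with $t=1/\log n$ for an orthonormal basis of the additive splines in two variables.

By (S1) and (G1), passing to $(\hat\zeta_j,\hat\zeta_l)$ has relative cost $O\{(K^3\log n/n)^{1/2}\}=o(1)$. After a union bound over pairs, sample inner products of such splines agree with Lebesgue inner products up to $o(1)$ times the product of the norms. This gives the first two claims of (ii), and also (i) because $q$ is fixed.

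The uniform coupling error is $o(1/K)$ and $n/K^2\gg\log n$. Binomial tail bounds therefore show that every product of two knot intervals contains at most $Cn/K^2$ of the points $(\hat\zeta_{ij},\hat\zeta_{il})$, simultaneously for all pairs. For $k\neq j$, (S1) then gives

$$\langle b_m(\hat\zeta_j),|u(\hat\zeta_k)|\rangle_n\le CK^{-2}\sum_I\sup_I|u|\le CK^{-1}\|u\|_2 .$$

Together with (i), this proves (S9). ∎

### S4. Subgradients at the oracle estimator

Let $F_i$ be the conditional distribution function of $\epsilon_i$, and $\mathbf p$ the vector with entries $p(0|X_i)$. Define

$$\psi(v)_i=\tau-I(\epsilon_i+e_i<v_i),\qquad \bar\psi(v)_i=\tau-F_i(v_i-e_i).$$

Condition (C2), the boundedness of $F_i$ and Lemma 1 give

$$|\bar\psi(v)|\le C|v-e|,\qquad \bar\psi(0)=\mathbf pe+O(e^2),\qquad \|e\|_n=O_p(\gamma). \tag{S10}$$

Call $\hat\psi$ a *dual vector* if $\hat\psi_i\in\partial\rho_\tau(\epsilon_i+e_i-v_i^*)$ for all $i$ and $\Pi\hat\psi=0$. One exists by optimality of $v^*$. Given $\mathcal X$, the responses have a joint density, so almost surely no element of $V$ matches more than $\dim V$ of them. Thus $\hat\psi$ and $\psi(v^*)$ differ in $O(K)$ coordinates, each by at most one.

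**Lemma S2.** *Under (C1)–(C4), uniformly over oracle estimators and dual vectors:*

*(i) $\|\Pi\bar\psi(v^*)\|_n+\max_{j\le s}\|\Pi_j\{\hat\psi-\bar\psi(v^*)\}\|_n=O_p(\varrho)$.*

*(ii) $\|v^*\|_n\le C\|\Pi\bar\psi(0)\|_n+O_p(\varrho)=O_p(\gamma)$.*

*(iii) Under (C4)(b), $\max_{j\notin\mathcal S,\,m}|\langle b_m(\hat\zeta_j),\hat\psi-\psi(0)\rangle_n|=O_p(\gamma/K)$.*

*Proof.* (i) Condition on $\mathcal X$. For $\|u\|_n=1$, let $Z_u=\sup_{v\in V}|\langle u,\psi(v)-\bar\psi(v)\rangle_n|$. The sets $\{i:\epsilon_i+e_i<v_i\}$, $v\in V$, have VC dimension $O(K)$. Their $L_2$ entropy at radius $t$ under any probability measure is thus at most $CK\log(C/t)$ (van der Vaart and Wellner (1996), Theorem 2.6.4). Symmetrization and Dudley's bound, for the measure with masses $u_i^2/n$, give $EZ_u\le C\varrho$.

Changing $\epsilon_i$ changes $Z_u$ by at most $|u_i|/n$, so $P(Z_u>C\varrho+t)\le\exp(-2nt^2)$. The unit spheres of $V,V_1,\dots,V_s$ have $1/2$-nets with at most $n5^{CK}$ points in total. Since $\log n=o(K)$, a union bound shows that each projection of $\psi(v)-\bar\psi(v)$ is $O_p(\varrho)$, uniformly in $v\in V$ and in the projection. Finally, $\|\hat\psi-\psi(v^*)\|_n\le C\varrho$ and $\Pi\hat\psi=0$.

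(ii) At most $4n\|e\|_n^2/t_0^2$ indices have $|e_i|>t_0/2$. By Lemma S1(i), they carry a fraction $O_p(K\gamma^2)=o_p(1)$ of $\|v\|_n^2$, uniformly on $V$. Monotonicity of $F_i$ and (C2) therefore give

$$\langle\bar\psi(0)-\bar\psi(v),v\rangle_n\ge\frac cn\sum_{|e_i|\le t_0/2}|v_i|\min(|v_i|,t_0/2)\ge c'\|v\|_n\min(\|v\|_n,K^{-1/2}).$$

At $v=v^*$, part (i) bounds the left side by $\{\|\Pi\bar\psi(0)\|_n+O_p(\varrho)\}\|v^*\|_n$. The factor in braces is $O_p(\gamma)=o_p(K^{-1/2})$, which proves (ii).

(iii) Fix $L>0$ and condition on $\mathcal X$. The ball $\{v\in V:\|v\|_n\le L\gamma\}$ has radius $o(1)$ in $\|\cdot\|_\infty$. It has an $n^{-1}$-net in that norm with at most $(3n)^{CK}$ points. If $v'$ is the net point nearest to $v$, and $u=b_m(\hat\zeta_j)$, then

$$n|\langle u,\psi(v)-\psi(0)\rangle_n|\le\sum_iu_iI(|\epsilon_i+e_i|\le|v_i'|+n^{-1}).$$

The summands are independent and lie in $[0,1]$. By (G2), (C2) and (S9), the sum has mean at most $C(Ln\gamma/K+1)$. Such a sum exceeds twice its mean plus $t$ with probability at most $\exp(-t)$. Take $t=C'K\log n=o(n\gamma/K)$ and a union bound over $v'$, $j$ and $m$. Replacing $\psi(v^*)$ by $\hat\psi$ costs $O(K/n)=o(\gamma/K)$. By (ii), $v^*$ lies in the ball with probability close to one when $L$ is large. ∎

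### S5. Proof of Theorem 1

Let $\bar f_k=\langle f_k(\hat\zeta_k),\mathbf 1\rangle_n$. Centering the splines $f_k^0$ and applying Lemma S1(i) gives

$$R_n\le C\Big(\|v^*\|_n+\varrho+\sum_{k\in\mathcal S}|\bar f_k|\Big). \tag{S11}$$

Now $\bar f_k=O_p(\gamma)$ and $g^*(\hat\zeta)-g(\zeta)=v^*-e$. So (3.1) follows from Lemma S2(ii).

For (3.2), put $|\Delta|=\sum_{\mathcal S}|\Delta_k|$ and $\delta_1=\delta\log(\kappa+1)$. Under (C4)(a), $K^{5/2}\delta_1^2\to0$, and hence $\delta_1^{r'}\le C(\varrho+\delta_1^2)$. Each $h_k'$ is bounded and Hölder of order $r'-1$. By (S10) and Lemma 1,

$$\Big\|\bar\psi(0)-\sum_{k\in\mathcal S}\mathbf p\,h_k'(\eta_k)\Delta_k\Big\|_n=O_p(\varrho+\delta_1^2). \tag{S12}$$

We next replace $\Pi$ by the projection $\Pi^0$ onto the additive splines evaluated at the true relevant scores. For a spline $u$, let $u^\sharp(t)=\sup_{|t'-t|\le1/K}|u'(t')|$. With probability tending to one, each knot interval contains at most $Cn/K$ of the $\zeta_{ik}$, so (S1) gives $\|u^\sharp(\zeta_k)\|_n\le CK\|u\|_2$. Splitting according to whether $|\hat\zeta_{ik}-\zeta_{ik}|\le1/K$, we get

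$$|u(\hat\zeta_k)-u(\zeta_k)|\le Cu^\sharp(\zeta_k)|\Delta|+C\sqrt K\|u\|_2(K|\Delta|)^3 .$$

The inner product of the right side with $|\Delta|$ is $\|u\|_2\,O_p(K\delta_1^2+K^{7/2}\delta_1^4)=\|u\|_2\,O_p(K\delta_1^2)$. Taking the supremum over unit vectors of $V$, and using the proof of Lemma S1, yields

$$\|\Pi\{\mathbf p\,h_k'(\eta_k)\Delta_k\}\|_n\le C\|\Pi^0\{\mathbf p\,h_k'(\eta_k)\Delta_k\}\|_n+O_p(K\delta_1^2). \tag{S13}$$

The event $\mathcal A=\{\max_i\Pi^0_{ii}\le CK/n\}$ is determined by the true relevant scores, and has probability tending to one. Let $Z_l=I(\mathcal A)\|\Pi^0\{\mathbf p\,h_k'(\eta_k)\tilde\eta_l\}\|_n$. Given those scores, the entries of $\mathbf p\,h_k'(\eta_k)\eta_l$ are independent. Their conditional means contribute at most $C\nu_l^2$ to $EZ_l^2$, and their conditional variances at most $CK/n$. Subtracting $\bar\eta_l$ contributes $C/n$. By (S4) and the Cauchy–Schwarz inequality,

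$$\sum_{l\ne k}|c_l|Z_l=O_p\Big\{n^{-1/2}\sum_{l\ne k}w_{kl}(\nu_l+\varrho)\Big\}=O_p(\Gamma_n/\sqrt n+\varrho).$$

With (S5), this gives $\|\Pi^0\{\mathbf p\,h_k'(\eta_k)\Delta_k\}\|_n=O_p(\Gamma_n/\sqrt n+\varrho+\delta^2)$.

The same argument with $\mathbf p$ replaced by $\mathbf 1$ bounds $\langle\mathbf 1,h_k'(\eta_k)\Delta_k\rangle_n$. By Taylor's formula, this inner product equals $-\bar f_k+O_p(\varrho+\delta_1^2)$. Lemma S2(ii) and (S11)–(S13) now give (3.2). ∎

### S6. Proof of Theorem 2

(i) Write $p(0|X)=\pi(\eta_H)$, where $\pi$ is bounded and Lipschitz. Expand around the estimated scores. By (S10) and (G2),

$$\Big\|\bar\psi(0)-\sum_{k\in\mathcal S}\pi(\hat\eta_H)h_k'(\hat\eta_k)\Delta_k\Big\|_n=O_p(\varrho+\delta^{r'}).$$

Insert (S7). By (S4) and $w_{lk}\le1+w_{kl}$, the terms other than $z_k$ have norm $O_p\{(1+\chi_n)/\sqrt n+\delta^2\}$. For $z_k$, use (S8) with $M=\Pi\operatorname{diag}\{\pi(\hat\eta_H)h_k'(\hat\eta_k)\}$. Since $\|M\|_F^2\le CK$, its projected contribution is $O_p(\delta\varrho)$. Finally, $\bar f_k=O_p(\varrho)$ by (G1). Lemma S2(ii) and (S11) give (3.3).

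(ii) The order of $D_n$ is given by (S6). Call a vector negligible if its norm is $O_p(\varrho)+o_p(\delta^2)$, and write $\approx$ for equality up to such a vector. Put $x=\hat\eta_\kappa$ and $\Delta=\Delta_\kappa$, and let $z=z_\kappa$ with $H=\{\kappa\}$.

The proof of (i) shows that $\|v^*\|_n=O_p(\varrho+\delta^2)$. Both $\|v^*\|_\infty$ and $\|e\|_\infty$ are $o_p(1)$, so $\bar\psi(v^*)\approx\bar\psi(0)-p(0)v^*$. Lemma S2(i) then gives $p(0)v^*\approx\Pi\bar\psi(0)$. Let $\vartheta=p'(0)/p(0)$ and $\varphi=h''-\vartheta h'^2$. The function $h''$ is bounded and uniformly continuous. Second-order expansions of $h$ and of the error distribution function, with (G2), give

$$\bar\psi(0)/p(0)\approx e-\tfrac12\vartheta e^2\approx h'(x)\Delta+\tfrac12\varphi(x)\Delta^2 .$$

By (S7) and (S8), $\Pi\{h'(x)\Delta\}\approx-\frac12D_n^2\Pi\{xh'(x)\}$. By (S7) and (G2), $\Delta^2\approx z^2$ and $\|z\|_n^2=D_n^2+O_p(n^{-1}+\delta^4)$.

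By (G3), $z/\|z\|_n$ can be represented as the normalized residual of an independent standard normal vector $G$ after projection onto $(\mathbf 1,x)$. It differs from $G$ by $o_p(1)$ in $\|\cdot\|_{n,4}$. A conditional variance calculation gives $\|\Pi\{\varphi(x)(G^2-\mathbf 1)\}\|_n=O_p(\varrho)$. Hence $\Pi\{\varphi(x)\Delta^2\}\approx D_n^2\Pi\varphi(x)$, and

$$v^*\approx\tfrac12D_n^2\,\Pi\mathcal B(x).$$

The function $\mathcal B$ is continuous and vanishes at $\pm\infty$, so $\mathcal B\circ\Phi^{-1}$ is within $o(1)$ of a spline in the uniform norm. Lemma S1(i) converts the last display into (3.4).

We claim that $\mathcal B$ is not constant. Otherwise it is zero, and then

$$\{\exp(-x^2/2-\vartheta h)\,h'\}'=\exp(-x^2/2-\vartheta h)\,\mathcal B=0 .$$

Since $h$ and $h'$ are bounded, this forces $h'=0$, contrary to (M). So the bias in (3.4) cannot be absorbed by the intercept, and $\|f^*_\kappa-f\|_2\asymp_p\delta^2$ when $\delta^2\gg\varrho$.

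If $\delta\gg\varrho$, then $\|v^*-e+h'(x)z\|_n=o_p(\delta)$. The representations of $z$ and $x$ give $\|h'(x)z\|_n^2=D_n^2\{Eh'(Z)^2+o_p(1)\}$. This proves the last claim. ∎

### S7. Proof of Theorem 3

By (3.1), (C5) and Lemma S1(i), $\|B_k\theta_k^*\|_n\ge cf_{\min}$ for $k\in\mathcal S$. The columns of these $B_k$ have norm at most $CK^{-1/2}$, so

$$\|\theta_k^*\|_1\ge cK^{1/2}f_{\min}>a\lambda,\qquad k\in\mathcal S. \tag{S14}$$

Near $\theta^*$, the criterion $S_n$ therefore differs by a constant from the convex function

$$\tilde S_n(\theta)=L_n(\theta)+\lambda\sum_{j\notin\mathcal S}\|\theta_j\|_1 .$$

For a dual vector, put

$$\Xi(\hat\psi)=\max_{j\le s,\ j\notin\mathcal S}\ \max_{2\le m\le J}|\langle b_m(\hat\zeta_j),\hat\psi\rangle_n| .$$

Centering the columns does not change $\Xi$, because $\hat\psi\perp\mathbf 1$. By the subgradient condition for $\tilde S_n$, the point $\theta^*$ is a local minimizer of $S_n$ if and only if some dual vector satisfies $\Xi(\hat\psi)\le\lambda$. Moreover, for all $\theta$,

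$$\tilde S_n(\theta)\ge\tilde S_n(\theta^*)+\{\lambda-\Xi(\hat\psi)\}\sum_{j\notin\mathcal S}\|\theta_j\|_1. \tag{S15}$$

(i) By Lemma S2 and (S10),

$$\Xi(\hat\psi)\le\omega_n\max_j\|\Pi_j\hat\psi\|_n\le\omega_n\{O_p(\varrho)+C\|v^*-e\|_n\}=\omega_nO_p(\gamma)=o_p(\lambda).$$

(ii) Since $\gamma/K=o(\Lambda_n)$, Lemma S2(iii) lets us replace $\hat\psi$ by $\psi(0)$, here and in (iii). Consider $u=b_m(\hat\zeta_j)$ with $j\notin\mathcal S$. Hoeffding's inequality, (S9), (S10) and (G2) give, uniformly in $j$ and $m$,

$$\langle u,\psi(0)-\bar\psi(0)\rangle_n=O_p\Big(\sqrt{\frac{\log n}{nK}}\Big),\qquad |\langle u,\bar\psi(0)\rangle_n|\le\frac{C\|e\|_\infty}K=O_p(\Lambda_n).$$

Thus $\Xi(\hat\psi)=O_p(\Lambda_n)=o_p(\lambda)$.

(iii) Take $j=\kappa+1$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $\kappa^2/K$ is bounded.* Then $\Lambda_n\asymp\{\log K/(nK)\}^{1/2}$. At least $cK$ of the vectors $u=b_m(\hat\zeta_j)$, $m\ge2$, have disjoint supports. Given $\mathcal X$, the corresponding variables $\langle u,\psi(0)\rangle_n$ are independent, with variances at least $c/(nK)$. By the Berry–Esseen theorem, each is within $C(K/n)^{1/2}=o(K^{-2/3})$ of a normal law in Kolmogorov distance.

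Among intervals of a given length, the one centered at the mean has the largest normal probability. Also $P(|Z|>\sqrt{\log K})\ge K^{-2/3}$ for large $K$. So the probability that all these variables are at most $c'\{\log K/(nK)\}^{1/2}$ in size is bounded by $(1-K^{-2/3}/2)^{cK}\to0$. Hence every dual vector has $\Xi(\hat\psi)\ge c''\Lambda_n>\lambda$.

*Case 2: $\kappa^2/K\to\infty$.* Then $\Lambda_n\asymp\delta\sqrt{\log n}/K$. Let $u=b_J(\hat\zeta_j)$. Chebyshev's inequality gives $\langle u,\psi(0)-\bar\psi(0)\rangle_n=O_p(\gamma/K)$. By (S10), (G1), (G2) and (S7) with $H=\{\kappa,j\}$,

$$\big\|\bar\psi(0)-p(0)h'(\hat\eta_\kappa)(A_{j\kappa}\hat\eta_j+z_\kappa)\big\|_\infty=O_p(\gamma).$$

By (S8) with a rank-one matrix, $\langle uh'(\hat\eta_\kappa),z_\kappa\rangle_n=O_p\{\delta(nK)^{-1/2}\}$. Since $\langle u,\mathbf 1\rangle_n\le C/K$, it follows that

$$\langle u,\hat\psi\rangle_n=p(0)A_{j\kappa}\langle u\hat\eta_j,h'(\hat\eta_\kappa)\rangle_n+O_p(\gamma/K).$$

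Where $u_i>0$, we have $\hat\eta_{ij}\ge\Phi^{-1}(1-C/K)\ge c\sqrt{\log n}$. Thus $\langle u,\hat\eta_j\rangle_n\ge c\sqrt{\log n}\,\|u\|_n^2\ge c'\sqrt{\log n}/K$.

By (G1), $h'(\hat\eta_\kappa)$ is uniformly within $o_p(1)$ of $h'(G')$, where $G'$ is independent of $\hat\eta_j$. Given $\hat\eta_j$, the variable $\langle u\hat\eta_j,h'(G')\rangle_n$ has standard deviation at most $Cn^{-1/2}=o(1/K)$. Therefore

$$\langle u\hat\eta_j,h'(\hat\eta_\kappa)\rangle_n=\{Eh'(Z)+o_p(1)\}\langle u,\hat\eta_j\rangle_n .$$

By (S6), $|A_{j\kappa}|\asymp_p\delta$. So $\Xi(\hat\psi)/\Lambda_n$ is bounded away from zero in probability, uniformly over dual vectors. Again $\Xi(\hat\psi)>\lambda$ with probability tending to one. ∎

### S8. Proof of Theorem 4

For $k\in\mathcal S$, let $g_k^0\in V_k$ be the centered version of $f_k^0(\hat\zeta_k)$, and let $g_j^0=0$ otherwise. Parametrize the block fits in (2.2) as $g_j^0+v_j$, with $v_j\in V_j$. The total fit is $g^0+\bar v$, where $\bar v=v_0\mathbf 1+\sum_jv_j$. Put

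$$|v|_*=|v_0|+\sum_{j\le s}\|v_j\|_n,\qquad Q(v)=\frac1n\sum_i\{\rho_\tau(\epsilon_i+e_i-\bar v_i)-\rho_\tau(\epsilon_i+e_i)\}.$$

Fix $L>0$, condition on $\mathcal X$, and consider the sphere $|v|_*=L\mu$. Let $\sigma$ be a Rademacher vector. Symmetrization and the contraction inequality give

$$E\sup|Q-EQ|\le4L\mu\,E\max\{|\langle\sigma,\mathbf 1\rangle_n|,\max_j\|\Pi_j\sigma\|_n\}\le CL\mu\varrho=o(\mu^2).$$

The second inequality follows from Hoeffding's inequality and the nets used in Lemma S2(i).

By Lemma S1(ii) and (S1), $\|\bar v\|_\infty\le CL\mu\sqrt K\to0$. So (G2) and (C2) give, with $c$ independent of $L$,

$$EQ(v)\ge c\|\bar v\|_n^2-\|\bar\psi(0)\|_n\|\bar v\|_n\ge c\|\bar v\|_n^2-o_p(\mu^2).$$

Let $x=|v_0|+\sum_{k\in\mathcal S}\|v_k\|_n$. The near orthogonality in Lemma S1(ii) gives $\|\bar v\|_n^2\ge x^2/(q+1)-o(\mu^2)$. The penalty exceeds its value at $v=0$ by at least $\mu(L\mu-2x)$. On the whole sphere, the objective thus exceeds its value at zero by at least

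$$\frac{cx^2}{q+1}-2\mu x+L\mu^2-o_p(\mu^2)\ge\mu^2\Big\{L-\frac{q+1}c-o_p(1)\Big\}.$$

Take $L>(q+1)/c$. By convexity, every solution of (2.2) satisfies $|v|_*<L\mu$.

We have $\|g_k^0\|_n\ge cf_{\min}$ for $k\in\mathcal S$, and $\mu\ll\mu'\ll f_{\min}$. So thresholding retains exactly the blocks in $\mathcal S$. As in (S14), they satisfy $\|\theta_k^{(0)}\|_1>a\lambda$. The first step of (2.3) therefore minimizes $\tilde S_n$.

The proof of Theorem 3(ii) gives $\Xi(\hat\psi)<\lambda$. By (S15), every minimizer of $\tilde S_n$ vanishes outside $\mathcal S$, and is hence an oracle estimator. By (S14), its relevant blocks are nonzero and the next step has the same weights. Induction on $t$ completes the proof. ∎
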